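# The Sinkhorn Secant Identity: The Core Spectral Bound of Inverse Optimal Transport via a Single Least-Squares Fit

Claude

*Autonomous unpublished manuscript*

## Abstract

Dong, Li, Gong, Li and Liu [1] base their theory of feature-parameterized inverse optimal transport (IOT) on one result: the derivative of the entropic plan in the cost obeys a spectral sandwich, and consequently
$$\sigma_{\min}(\mathcal J_\theta)\ge \frac{\pi_{\min}}{a_{\max}\varepsilon}\sqrt{\lambda_{\min}(\Sigma)}.$$
This note gives a simpler proof, with the same hypotheses and constants. **The tool is an exact secant identity:** the log-ratio of two entropic plans is the residual of a weighted least-squares fit. The sandwich then says that a least-squares error increases with its weights. Smoothness of the plan follows from the same identity, without the implicit function theorem.

T1 (identifiability) is the kernel of the identity. T2 (sparsistency) is proved under a strict tuning margin, with no global selection assumption. T3 (well-posedness) is the identity paired with the parameter difference, and its explicit bound needs no convex domain. T4 (convergence) holds with curvature linear in $\pi_{\min}$ instead of quadratic.

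**Dependency structure.** The main theorem and its whole proof are in Sections 3.1–3.3, which use only the optimality condition of Section 2. Everything later is a consequence.

## 1 Introduction

**The problem.** An entropic transport plan is generated by a cost that is linear in an unknown parameter $\theta$, and its row-normalized form $Q_\theta$ is observed. To recover $\theta$ stably, one must know how far $Q_\theta$ moves when $\theta$ does. The main theorem of [1] answers this question. It consists of the Sinkhorn linearization, its spectral sandwich (Lemma 3.1 there) and the resulting core spectral bound (Proposition 3.3 there).

**Core contribution: the secant identity.** Take two costs $c,c'$ with plans $\pi,\pi'$, and put $h=\log\pi'-\log\pi$. Optimality says that $h$ equals $-(c'-c)/\varepsilon$ up to row and column constants. Feasibility says that $\pi'-\pi$ has zero row and column sums. Choose weights $w$ with $wh=\pi'-\pi$. The two statements are then exactly the normal equations for fitting $-(c'-c)/\varepsilon$ by row and column constants with weights $w$.

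**Difference from existing work.** The argument of [1] removes a redundant constraint, proves that a bordered KKT matrix is nonsingular and applies the implicit function theorem. It then chooses tangent coordinates and bounds the inverse of a restricted Hessian. Since the outcome is infinitesimal, global injectivity needs its own argument, and the stability bound needs an integration along segments. Here two plans are compared directly, and the derivative is a limiting case. The only linear algebra needed to obtain the identity is orthogonal projection.

**Comparison with classical and recent work.** The implicit function theorem is also the route to smoothness taken by Eisenberger et al. [2] and by Carlier, Pegon and Tamanini [3]. The description of the score as a two-way analysis-of-variance residual goes back at least to Galichon and Salanié [4]. It is the infinitesimal case of the identity used here.

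The closest finite comparisons are those of Eckstein and Nutz [5, Lemma 4.5], who bound the symmetrized relative entropy of two plans by a pairing with the cost difference, and Bao, Li and Yang [6, Proposition 4], who bound differences of structured costs by differences of log-plans. Identifiability of the cost modulo row and column constants is known; see Chiu, Wang and Shafto [7]. Sparsistency for IOT was established, with a different estimator, by Andrade, Peyré and Poon [8].

The logarithmic mean is a familiar substitute for the chain rule in discrete gradient flows [9], and differentiating by means of a continuous slope is Carathéodory's device. The contribution of this note is to combine these ideas into one exact operator identity.

**Strength of the claims.** The main theorem, T1, T3 and T4 (Theorems 4.1, 6.1 and 7.1 of [1]) are proved at full strength. For T2, I prove the support-recovery statement, with a strict margin in place of the Taylor-remainder hypothesis of [1]. Its Lasso step is standard and is not claimed as a simplification. The side results of [1] on refitting, refined concentration, entropic bias and misspecification are not reproved.

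**Open problems.** Open problem (iii) of [1], strong monotonicity on the whole parameter space, has a negative answer (Remark 6.2). The other problems listed there are not addressed.

**Notation.** Matrices of size $K\times K$ are treated as vectors in $\mathbb R^{K^2}$ with the Euclidean inner product. Products, quotients, exponentials and logarithms of such vectors are entrywise. For a vector $w$, the extreme entries are $w_{\min}$ and $w_{\max}$, and $D_w$ is multiplication by $w$.

## 2 Preliminaries

**The gauge subspace.** Let $\mathcal G$ be the space of matrices $(\alpha_i+\beta_j)_{ij}$. Its orthogonal complement $\mathcal T$ consists of the matrices with zero row and column sums, and has dimension $(K-1)^2$. Let $P$ be the orthogonal projection onto $\mathcal T$.

**Entropic optimal transport.** Fix $\varepsilon>0$ and strictly positive probability vectors $a,b\in\mathbb R^K$. The plan $\pi=\pi(c)$ minimizes $\langle c,\pi\rangle+\varepsilon\sum\pi_{ij}\log\pi_{ij}$ over the couplings of $a$ and $b$. It exists and is unique by compactness and strict convexity. It has the usual Sinkhorn form:
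$$\pi>0,\qquad c+\varepsilon\log\pi\in\mathcal G.\tag{1}$$
Indeed, if $\pi$ had a zero entry, moving a fraction $t$ of the way to $ab^\top$ would change the objective by $\kappa t\log t+O(t)$ with $\kappa>0$, which is negative for small $t$. So $\pi>0$, and the gradient $c+\varepsilon\log\pi+\varepsilon$ is orthogonal to $\mathcal T$.

**Feature parameterization.** Given $\Phi\in\mathbb R^{K^2\times F}$, set
$$\pi_\theta=\pi(-\Phi\theta),\qquad Q_\theta=R\pi_\theta,\qquad \mathcal J_\theta=\partial Q_\theta/\partial\theta,$$
where $R$ divides row $i$ by $a_i$. The Gram matrix $\Sigma=\Phi^\top P\Phi$ satisfies
$$\|P\Phi v\|^2=v^\top\Sigma v.\tag{2}$$
The gauge kernel is $\mathcal N_\Phi=\{v:\Phi v\in\mathcal G\}=\ker\Sigma$.

## 3 The Secant Identity and the Core Spectral Bound

### 3.1 Weighted least squares and the spectral sandwich

For weights $w>0$, put $\langle u,v\rangle_w=\sum w_{ij}u_{ij}v_{ij}$. Let $\Pi_wu$ be the residual of $u$ after orthogonal projection onto $\mathcal G$ in this inner product. Thus
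$$h=\Pi_wu\quad\Longleftrightarrow\quad h-u\in\mathcal G\ \text{ and }\ wh\in\mathcal T.\tag{3}$$
Put $S_w=D_w\Pi_w$. Gram–Schmidt applied to a fixed basis of $\mathcal G$ shows that $S_w$ is a smooth function of $w>0$.

**Lemma 3.1 (Sandwich).** *The matrix $S_w$ is symmetric, and*
$$w_{\min}P\preceq S_w\preceq w_{\max}P.$$
*In particular, $w_{\min}\|Pu\|\le\|S_wu\|\le w_{\max}\|Pu\|$ for all $u$.*

*Proof.* We have $\langle v,S_wu\rangle=\langle v,\Pi_wu\rangle_w=\langle\Pi_wv,\Pi_wu\rangle_w$. So $S_w$ is symmetric, and
$$\langle u,S_wu\rangle=\min_{g\in\mathcal G}\sum_{ij}w_{ij}(u_{ij}-g_{ij})^2.\tag{4}$$
The right side is nondecreasing in each weight, and equals $t\|Pu\|^2$ when all weights equal $t$. This proves the sandwich. The norm bounds follow because $S_w$ vanishes on $\mathcal G$ and its eigenvalues on $\mathcal T$ lie in $[w_{\min},w_{\max}]$. ∎

### 3.2 The secant identity

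**Lemma 3.2 (Secant identity).** *Let $\pi=\pi(c)$ and $\pi'=\pi(c')$. There are weights $w$, lying entrywise between $\pi$ and $\pi'$, such that*
$$\boxed{\pi'-\pi=-\tfrac1\varepsilon\,S_w(c'-c).}\tag{5}$$

*Proof.* Put $h=\log\pi'-\log\pi$ and $u=-(c'-c)/\varepsilon$. By (1), $h-u\in\mathcal G$. The mean value theorem for the logarithm gives $w_{ij}$ between $\pi_{ij}$ and $\pi'_{ij}$, their logarithmic mean, with $wh=\pi'-\pi\in\mathcal T$. By (3), $h=\Pi_wu$. Multiply by $w$. ∎

### 3.3 Linearization and singular-value bounds (the main theorem)

**Theorem 3.3 (Core spectral bound).** *The map $c\mapsto\pi(c)$ is $C^\infty$. Its derivative is $-S_\pi/\varepsilon$, and*
$$\frac{\pi_{\min}}\varepsilon P\preceq\frac1\varepsilon S_\pi\preceq\frac{\pi_{\max}}\varepsilon P.\tag{6}$$
*For all $\theta,v\in\mathbb R^F$, with $\pi=\pi_\theta$,*
$$\frac{\pi_{\min}}{a_{\max}\varepsilon}\sqrt{v^\top\Sigma v}\ \le\ \|\mathcal J_\theta v\|\ \le\ \frac{\pi_{\max}}{a_{\min}\varepsilon}\sqrt{v^\top\Sigma v}.\tag{7}$$
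*In particular,*
$$\boxed{\sigma_{\min}(\mathcal J_\theta)\ge\frac{\pi_{\min}}{a_{\max}\varepsilon}\sqrt{\lambda_{\min}(\Sigma)},\qquad \sigma_{\max}(\mathcal J_\theta)\le\frac{\pi_{\max}}{a_{\min}\varepsilon}\sqrt{\lambda_{\max}(\Sigma)}.}$$

*Proof.* The weights in (5) are at most $1$, so $\|\pi'-\pi\|\le\|c'-c\|/\varepsilon$ by Lemma 3.1. As $c'\to c$, it follows that $w\to\pi$ and $S_w\to S_\pi$. Hence (5) says that the derivative exists and equals $-S_\pi/\varepsilon$. This is a smooth function of $\pi$, so if $c\mapsto\pi(c)$ is $C^k$, it is $C^{k+1}$.

Lemma 3.1 with $w=\pi$ is (6). Finally, $\mathcal J_\theta v=RS_\pi\Phi v/\varepsilon$, and $R$ is diagonal with entries in $[1/a_{\max},1/a_{\min}]$. Lemma 3.1 and (2) give (7). ∎

**Remark 3.4 (The formulas of [1]).** Let the columns of $B$ be an orthonormal basis of $\mathcal T$. The sandwich in [1] is stated for the inverse of $H_{\mathcal T}=\varepsilon B^\top D_\pi^{-1}B$. By (3), $BB^\top S_\pi=S_\pi$ and $B^\top\Pi_\pi=B^\top$, so
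$$H_{\mathcal T}\,B^\top S_\pi B=\varepsilon B^\top\Pi_\pi B=\varepsilon I.$$
Thus $H_{\mathcal T}^{-1}=B^\top S_\pi B/\varepsilon$ and $BH_{\mathcal T}^{-1}B^\top=S_\pi/\varepsilon$. The linearization and sandwich above are therefore exactly those of [1].

Taking $g=u-Pu$ in (4) gives $S_\pi\preceq PD_\pi P\preceq\pi_{\max}P$. So the spectral proxy $PD_\pi P/\varepsilon$ of [1] obeys the same sandwich. It amounts to using the unweighted fit in the weighted problem.

### 3.4 Score bound

**Corollary 3.5.** *With $\pi=\pi_\theta$, the derivative of $\log Q_\theta$ in direction $v$ is $h_v=\Pi_\pi\Phi v/\varepsilon$, and*
$$\frac{\|P\Phi v\|}{\varepsilon}\le\|h_v\|\le\sqrt{\frac{\pi_{\max}}{\pi_{\min}}}\;\frac{\|P\Phi v\|}{\varepsilon}.\tag{8}$$

*Proof.* Divide the derivative $S_\pi\Phi v/\varepsilon$ of the plan by $\pi$ to get the formula. The lower bound holds because $Ph_v=P\Phi v/\varepsilon$. For the upper bound, use $\pi_{\min}\|h_v\|^2\le\langle h_v,h_v\rangle_\pi=\langle\Phi v,S_\pi\Phi v\rangle/\varepsilon^2$ and (6). ∎

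The score bound of [1] has $\pi_{\max}/\pi_{\min}$ where (8) has its square root.

## 4 T1: Identifiability

### 4.1 Statement

**Theorem 4.1.** *We have $Q_\theta=Q_{\theta'}$ if and only if $\theta'-\theta\in\mathcal N_\Phi$. Also $\ker\mathcal J_\theta=\mathcal N_\Phi$, whatever the positive marginals. The map $\theta\mapsto Q_\theta$ is therefore injective on $\mathbb R^F/\mathcal N_\Phi$. It is injective on $\mathbb R^F$ exactly when $\operatorname{rank}\Sigma=F$, which forces $F\le(K-1)^2$.*

### 4.2 Proof

By (5), $Q_{\theta'}-Q_\theta=RS_w\Phi(\theta'-\theta)/\varepsilon$. Here $R$ is invertible and $\ker S_w=\mathcal G$, which gives the equivalence. The kernel of $\mathcal J_\theta$ is read from (7). Finally, $\mathcal N_\Phi=\ker\Sigma$ and $\operatorname{rank}\Sigma\le\operatorname{rank}P=(K-1)^2$. ∎

## 5 T2: Sparsistency

### 5.1 Statement

**Setting.** Assume $\Sigma\succ0$. Let $\widehat\pi$ be the frequency table of $n$ independent draws from $\pi^*=\pi_{\theta^*}$. Let $\widehat Q$ be its row normalization, with empty rows filled uniformly. Put
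$$\ell_n(\theta)=-\langle\widehat y,\log Q_\theta\rangle,$$
where $\widehat y=\widehat\pi$ (a normalized empirical average) or $\widehat y=\widehat Q$ (equal row weights).

Let $\ell$ be the same function with $\pi^*$ in place of $\widehat\pi$. By Theorem 7.1, whose proof does not use this section, $\theta^*$ is the unique minimizer of $\ell$ and $H=\nabla^2\ell(\theta^*)\succ0$. Let $A$ be the support of $\theta^*$. Let $\Delta_{\max}$ be the largest range, meaning maximum entry minus minimum entry, among $h_{e_1},\dots,h_{e_F}$ at $\theta^*$. By (8),
$$\Delta_{\max}\le\frac2\varepsilon\sqrt{\frac{\pi^*_{\max}}{\pi^*_{\min}}}\,\max_k\|P\Phi e_k\|.$$

**Theorem 5.1.** *Suppose $\|H_{A^cA}H_{AA}^{-1}\|_\infty\le1-\eta$ for some $\eta\in(0,1)$. Let $\lambda_n,t_n>0$ satisfy $\lambda_n\to0$ and $\limsup t_n/\lambda_n<\eta/(2-\eta)$. There are $C_1,C_2>0$ such that the following holds for all large $n$ with probability at least $1-C_1e^{-C_2nt_n^2}$: the function $\ell_n+\lambda_n\|\cdot\|_1$ attains its minimum, and every global minimizer has the support and signs of $\theta^*$. For $\widehat y=\widehat\pi$ one can take $C_2=2/\Delta_{\max}^2$.*

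### 5.2 Proof

**Localization.** By (1), $P\log Q_\theta=P\Phi\theta/\varepsilon$. Since $\log Q_\theta\le0$,
$$\ell_n(\theta)\ge\widehat y_{\min}\|\log Q_\theta\|\ge\widehat y_{\min}\|P\Phi\theta\|/\varepsilon.$$
Comparison with $\theta=0$ shows that, for $\widehat\pi$ near $\pi^*$, global minimizers exist and lie in a fixed compact set. As $(\widehat\pi,\lambda_n)\to(\pi^*,0)$, each of their limit points minimizes $\ell$ and so equals $\theta^*$.

Let $\theta^*+d$ be a global minimizer, let $g=\nabla\ell_n(\theta^*)$, and let $\widetilde H=\int_0^1\nabla^2\ell_n(\theta^*+td)\,dt$. Then $\widetilde H\to H$ in the same limit. Choose $\eta'\in(0,\eta)$ with $(2-\eta')t_n<\eta'\lambda_n$ for large $n$. There is a fixed $\delta>0$ such that, for large $n$ and $\|\widehat\pi-\pi^*\|_\infty\le\delta$,
$$\widetilde H\succeq\tfrac12H,\qquad\|\widetilde H_{A^cA}\widetilde H_{AA}^{-1}\|_\infty\le1-\eta'.$$

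**The witness.** This step is the primal-dual witness of [10]. Suppose also that $\|g\|_\infty\le t_n$. Stationarity reads
$$0\in g+\widetilde Hd+\lambda_n\,\partial\|\cdot\|_1(\theta^*+d).$$
With $\widetilde H$ held fixed, this is the optimality condition of a strictly convex problem in $d$, so it has at most one solution. Consider
$$d_A=-\widetilde H_{AA}^{-1}\bigl(g_A+\lambda_n\operatorname{sign}\theta_A^*\bigr),\qquad d_{A^c}=0.$$
This vector is $O(\lambda_n)$, so it preserves the signs on $A$ for large $n$. On $A^c$, the entries of $g+\widetilde Hd$ have absolute value at most $t_n+(1-\eta')(t_n+\lambda_n)<\lambda_n$. Hence this vector is the solution, and the signs are recovered.

**Concentration.** Hoeffding's inequality [11] says that an average of $n$ i.i.d. variables of range at most $\Delta$ deviates from its mean by more than $t$ with probability at most $2e^{-2nt^2/\Delta^2}$. So $\|\widehat\pi-\pi^*\|_\infty>\delta$ has probability at most $2K^2e^{-2n\delta^2}$. Since $t_n\to0$, this term is absorbed in the claimed bound.

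If $\widehat y=\widehat\pi$, then $-g_k$ is the sample average of $h_{e_k}$, which has mean zero because $\pi^*h_{e_k}\in\mathcal T$. Therefore
$$\mathbb P(\|g\|_\infty>t_n)\le2F\exp(-2nt_n^2/\Delta_{\max}^2).$$
If $\widehat y=\widehat Q$, then $g$ is a smooth function of $\widehat\pi$ near $\pi^*$ and vanishes at $\pi^*$. After shrinking $\delta$, we have $\|g\|_\infty\le\kappa\|\widehat\pi-\pi^*\|_\infty$ there for a constant $\kappa$. Hoeffding's inequality for the cell frequencies gives $C_2=2/\kappa^2$. ∎

## 6 T3: Well-Posedness and Stability

### 6.1 Statement

**Theorem 6.1.** *Assume $\Sigma\succ0$ and let $M(\theta)=\Phi^\top\pi_\theta$. Let $\Theta\subset\mathbb R^F$ be any nonempty set with $m=\inf_{\theta\in\Theta}(\pi_\theta)_{\min}>0$, for instance a compact set. Put $\gamma=m\lambda_{\min}(\Sigma)/\varepsilon$. For all $\theta,\theta'\in\Theta$,*
$$\langle M(\theta')-M(\theta),\theta'-\theta\rangle\ge\gamma\|\theta'-\theta\|^2,\tag{9}$$
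$$\|\theta'-\theta\|\le\frac1\gamma\|M(\theta')-M(\theta)\|\le\frac{\|\Phi^\top R^{-1}\|_{\rm op}}{\gamma}\|Q_{\theta'}-Q_\theta\|.\tag{10}$$
*If $\Theta$ is convex, $\gamma$ may be replaced by $\inf_\Theta\sigma_{\min}(\nabla M)$, which is at least $\gamma$.*

This contains both the local and the global part of T3 in [1].

### 6.2 Proof

Put $v=\theta'-\theta$. The weights in (5) are at least $m$, so
$$\langle M(\theta')-M(\theta),v\rangle=\frac1\varepsilon\langle\Phi v,S_w\Phi v\rangle\ge\frac m\varepsilon v^\top\Sigma v.$$
This gives (9). Cauchy–Schwarz and $M(\theta)=\Phi^\top R^{-1}Q_\theta$ give (10).

For the last assertion, $\nabla M=\Phi^\top S_\pi\Phi/\varepsilon$ is symmetric and at least $\gamma I$ on $\Theta$. Apply the mean value theorem to $t\mapsto\langle M(\theta+tv),v\rangle$. ∎

**Remark 6.2 (The unbounded domain).** No $\gamma>0$ satisfies (9) on all of $\mathbb R^F$. It would give $\gamma\|\theta\|\le\|M(\theta)-M(0)\|$ for every $\theta$, whereas $M$ is bounded because each $\pi_\theta$ is a probability vector. The same argument applies on any nonzero quotient $\mathbb R^F/\mathcal N_\Phi$.

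## 7 T4: Convergence

### 7.1 Statement

Take $L$ pairs of positive marginals, weights $\omega_l\ge0$ summing to one, and row weights $\rho_{l,i}>0$. Put $y_l(i,j)=\rho_{l,i}Q^{(l)}_{\theta^*}(i,j)$. The population cross-entropy is
$$\ell(\theta)=-\sum_l\omega_l\langle y_l,\log Q_\theta^{(l)}\rangle.$$

**Theorem 7.1.** *Assume $\Sigma\succ0$. Then $\theta^*$ is the unique global minimizer of $\ell$, and*
$$\nabla^2\ell(\theta^*)\succeq\mu I,\qquad\mu=\frac{\lambda_{\min}(\Sigma)}{\varepsilon^2}\sum_l\omega_l\,(y_l)_{\min}.\tag{11}$$
*Let $0<\mu_0<\mu$, and let $U$ be a convex neighborhood of $\theta^*$ on which $\mu_0I\preceq\nabla^2\ell\preceq\Lambda I$. Gradient descent with step $0<\tau\le1/\Lambda$ satisfies*
$$\ell(\theta_{r+1})-\ell(\theta^*)\le(1-\tau\mu_0)\bigl(\ell(\theta_r)-\ell(\theta^*)\bigr)$$
*as long as the iterates stay in $U$. Every small enough ball centered at $\theta^*$ is such a neighborhood for some $\Lambda$, and iterates started in it stay in it.*

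Note that $(y_l)_{\min}\ge\rho_{\min}\,\pi_{\min,l}/a_{l,\max}$. The ratio $\pi_{\min,l}/a_{l,\max}$ is at most one and appears squared in [1], so (11) implies the bound given there.

### 7.2 Proof

**Curvature.** By summing over $l$, it suffices to treat one marginal pair. Put $d=\log Q_{\theta^*+tv}-\log Q_{\theta^*}=th_v+O(t^2)$. The rows of both operators sum to one, so $\langle y,e^d-1\rangle=0$. Hence
$$\ell(\theta^*+tv)-\ell(\theta^*)=\langle y,e^d-1-d\rangle=\tfrac12t^2\langle y,h_v^2\rangle+O(t^3).$$
The middle expression is positive unless $d=0$, so Theorem 4.1 gives uniqueness of the minimizer. By (8),
$$v^\top\nabla^2\ell(\theta^*)v=\langle y,h_v^2\rangle\ge y_{\min}\,v^\top\Sigma v/\varepsilon^2.$$

**Descent.** Taylor's formula on $U$ gives
$$\ell(\theta_{r+1})\le\ell(\theta_r)-\tfrac\tau2\|\nabla\ell(\theta_r)\|^2,\qquad\ell(\theta^*)\ge\ell(\theta_r)-\tfrac1{2\mu_0}\|\nabla\ell(\theta_r)\|^2.$$
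Together these give the rate. The Hessian bounds hold on small balls by continuity. On such a ball, the map $\theta\mapsto\theta-\tau\nabla\ell(\theta)$ fixes the center and has derivative of norm at most $1-\tau\mu_0$. It is therefore a contraction of the ball into itself. ∎

## 8 An Exact Example

Take uniform marginals and $\theta=0$. All entries of $\pi$ equal $K^{-2}$, so $\Pi_\pi=P$ and
$$S_\pi=\frac{P}{K^2},\qquad\mathcal J_0=\frac{P\Phi}{K\varepsilon}.$$
Both sides of (6), (7) and (8) are attained. With $\theta^*=0$ and unit row weights, $\nabla^2\ell(0)=\Sigma/(K\varepsilon^2)$, so (11) is attained as well. The constant $\pi_{\min}^2\lambda_{\min}(\Sigma)/\varepsilon^2$ of [1] is smaller here by a factor of $K^3$.

## 9 Conclusion

The optimality and marginal conditions for two entropic plans are the normal equations of one weighted least-squares problem. Monotonicity in the weights gives the spectral sandwich. For two separated plans this yields identifiability and stability, and as the plans merge it yields the Sinkhorn linearization and the core spectral bound.

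## References

[1] H. Dong, J. Li, Y. Gong, R. Li and Y. Liu, *Sinkhorn linearization and the spectral proxy: unifying the statistical and algorithmic theory of feature-parameterized inverse optimal transport via a single spectral sandwich*, arXiv:2608.13201, 2026.

[2] M. Eisenberger, A. Toker, L. Leal-Taixé, F. Bernard and D. Cremers, *A unified framework for implicit Sinkhorn differentiation*, CVPR, 2022; arXiv:2205.06688.

[3] G. Carlier, P. Pegon and L. Tamanini, *Convergence rate of general entropic optimal transport costs*, arXiv:2206.03347, 2022.

[4] A. Galichon and B. Salanié, *Matching with trade-offs: revealed preferences over competing characteristics*, working paper, 2010.

[5] S. Eckstein and M. Nutz, *Quantitative stability of regularized optimal transport and convergence of Sinkhorn's algorithm*, SIAM J. Math. Anal. 54 (2022); arXiv:2110.06798.

[6] C. Bao, Z. Li and Y. Yang, *Well-posedness and efficient algorithms for inverse optimal transport with Bregman regularization*, arXiv:2510.03803, 2025.

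[7] W.-T. Chiu, P. Wang and P. Shafto, *Discrete probabilistic inverse optimal transport*, ICML, 2022; arXiv:2112.09754.

[8] F. Andrade, G. Peyré and C. Poon, *Sparsistency for inverse optimal transport*, arXiv:2310.05461, 2023.

[9] J. Maas, *Gradient flows of the entropy for finite Markov chains*, J. Funct. Anal. 261 (2011), 2250–2292.

[10] M. J. Wainwright, *Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso)*, IEEE Trans. Inform. Theory 55 (2009), 2183–2202.

[11] W. Hoeffding, *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc. 58 (1963), 13–30.
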